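# For LRP's Weight Rules, the Deep Taylor Decomposition Is Trivial or Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise Relevance Propagation (LRP) is often justified as an efficient approximation of the Deep Taylor Decomposition (DTD). Sixt and Landgraf showed that DTD reduces to gradient×input for constant root points, and argued that it is under-constrained otherwise. We ask whether the theory can be repaired by fixing a root rule and keeping all roots in the linear region of the input. We classify all rules that rescale each input by a function of its weight, a family that contains LRP-0, LRP-γ and $z^+$. Each such rule returns gradient×input, returns a multiple of the input, or is #P-hard. For $z^+$ and every $\gamma>0$, no polynomial-time algorithm guarantees any fixed positive cosine similarity with the DTD heatmap, unless P = NP. Both results hold when no root leaves the linear region. Without that promise, the exponent in the cost $\text{width}^{O(\text{depth})}$ is optimal up to a constant under the Exponential Time Hypothesis. For general root functions, DTD remains #P-hard even when every Taylor remainder is zero.

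## 1 Introduction

A saliency map can rarely be compared with a ground truth, so much of the trust in it comes from its derivation. For LRP (Bach et al., 2015), that derivation is the Deep Taylor Decomposition (Montavon et al., 2017). It has two steps. First, relevance is defined by a recursion that expands the relevance of each neuron around a *root point*. Second, the recursion is replaced by a *train-free* approximation, which needs one backward pass and yields the LRP rules.

Sixt & Landgraf (2022) raised two main objections. The roots are a free parameter: constant roots recover the gradient, and input-dependent roots can steer the explanation. Moreover, the roots of the standard rules often leave the network's linear region. Both objections suggest a repair. One could commit to a single rule and accept an explanation only when its roots stay in the region.

*Would this repair give an explanation that differs from the gradient and can still be computed? Could a better backward pass at least approximate it?*

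In the worst case, the answer to both questions is no, apart from a rule that returns the input itself. After fixing definitions in Section 3, we show in Section 4:

- **(C1)** Every weight rule gives gradient×input, a multiple of the input, or a #P-hard heatmap. All hard networks compute the same two-neuron function up to scale, and no root leaves the linear region.
- **(C2)** For the $z^+$- and γ-rules, no efficient method guarantees a constant correlation with DTD, unless P = NP.
- **(C3)** The cost of enumerating all paths through the network has the optimal exponent, up to a constant factor, under the Exponential Time Hypothesis (ETH).
- **(C4)** With general root functions, DTD is #P-hard on a linear network even if every expansion is exact. The cause is a chain of higher-order derivatives, which Sixt & Landgraf expected only for smooth activations.

## 2 Related Work

The closest work is Sixt & Landgraf (2022), whose formulation of the recursion we use. Montavon et al. (2017) introduced relevance models to avoid evaluating this recursion, and Samek et al. (2021) review the resulting rules. The equivalence of LRP-0 and gradient×input is due to Shrikumar et al. (2016). Recent work interprets the backward pass through measures on walks (Xiong et al., 2026) or through games (Zimmermann et al., 2026). These interpretations concern the train-free rules. We know of no earlier complexity bound for the full recursion.

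Hardness is known for explanations that sum or search over many inputs, such as relevant feature sets (Wäldchen et al., 2021), SHAP scores (Arenas et al., 2020) and counterfactuals (Artelt et al., 2026). There, the explained function encodes the hard problem. In (C1), the input is fixed and the function is fixed up to scale, so the difficulty comes entirely from the explanation method.

Our proofs use classical tools: interpolation and coefficient extraction (Valiant, 1979), pairwise independent hashing (Carter & Wegman, 1979), not-all-equal constraints (Schaefer, 1978), and amplification by repeated interactions (Jerrum & Sinclair, 1993). Hiding satisfiability in a conditional probability follows Dagum & Luby (1993).

## 3 Background

### 3.1 The recursive decomposition

We consider networks $f=f_n\circ\dots\circ f_1$ with $f_l(a)=[W_la]^+$ and one output. When the layer is clear, $w_j$ denotes row $j$ of $W_l$. Neuron $j$ is *active* at $a$ if $\langle w_j,a\rangle>0$.

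**Definition 1** (Recursive Taylor; Sixt & Landgraf, 2022). Given root functions $\tilde a^{(j)}=\tilde a^{(j)}(a)$ for each layer, set $R^{n+1}(a)=a$ and
$$R^l(a)=\sum_{j\text{ active}}\nabla\big(R^{l+1}_j\circ f_l\big)(\tilde a^{(j)})\odot\big(a-\tilde a^{(j)}\big).\tag{1}$$
The *heatmap* is $R(x)=R^1(x)$, and the *normalized heatmap* is $R(x)/\sum_iR_i(x)$.

As usual in DTD, a gradient on a ReLU hinge is taken from the active side, as the limit along the segment from $a$.

### 3.2 Weight rules

**Definition 2** (Weight rule). A weight rule is a function $\sigma:\mathbb Q\setminus\{0\}\to\mathbb Q$, not identically zero, applied entrywise. With $\rho(w)=w\sigma(w)$, its roots are
$$\tilde a^{(j)}=a-t_j\,\sigma(w_j)\odot a,\qquad t_j=\frac{\langle w_j,a\rangle}{\langle\rho(w_j),a\rangle}.\tag{2}$$

Thus $\langle w_j,\tilde a^{(j)}\rangle=0$. LRP-0 has $\sigma=1$, the $z^+$-rule has $\sigma=\mathbb 1_{w>0}$, and the γ-rule has $\sigma=1+\gamma\mathbb 1_{w>0}$ (Montavon et al., 2019). We apply weight rules to networks with nonzero rational weights, so no convention for $\sigma(0)$ is needed.

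### 3.3 Which roots count as valid?

An *instance* is a network with a rational input $x$. The recursion *visits* $x$ at layer 1. If it visits $a$ at layer $l$, it visits $f_l(\tilde a^{(j)})$ at layer $l+1$ for every active $j$.

**Definition 3** (Regular and confined instances). An instance is *regular* if, at every point $a$ visited at a layer $l\le n$:

- no entry of $W_la$ is zero;
- for each active $j$, the denominator in (2) is nonzero, and $\langle w_k,\tilde a^{(j)}\rangle=0$ only if $w_k=w_j$.

A regular instance is *confined* if all pre-activations are positive at $x$ and at every root of a visited point. At a root $\tilde a^{(j)}$, this covers its own layer and all later ones, except for neuron $j$ and its duplicates.

**Remark 1.** Sixt & Landgraf call a root admissible if it lies in the linear region of the *relevance function*. Their experiment tests a necessary condition: that it lies in the linear region of the *network*. A confined instance passes this test at every root of the recursion. It may still have Taylor remainders, which Montavon et al. (2017) allow and discard. We treat admissible roots in Section 4.5.

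## 4 Analysis of the Cost of the Recursion

All proofs are in Appendix A.

### 4.1 DTD and LRP differ in one argument

**Lemma 1.** On a regular instance, $R(x)=x\odot c^1(x)$, where $c^{n+1}=1$ and
$$c^l(a)=\sum_{j\text{ active}}t_j\,\rho(w_j)\;c^{l+1}_j\big(f_l(\tilde a^{(j)})\big).\tag{3}$$

LRP is the same recursion with $f_l(a)$ in place of $f_l(\tilde a^{(j)})$ (cf. Samek et al., 2021). Both methods sum over paths through the network. In DTD, each step of a path also changes the activations that the later steps see.

**Remark 2.** The first-order terms of neuron $j$ sum to $\langle w_j,a\rangle\,c_j^{l+1}(f_l(\tilde a^{(j)}))$. If the remainder vanishes, this equals $R^{l+1}_j(f_l(a))$, and the step is an LRP step. Hard instances for a weight rule therefore need nonzero remainders.

### 4.2 Every weight rule is trivial or intractable

**Proposition 1 (C1).** Fix a weight rule.

(a) If $\sigma$ is constant, then $R(x)=\nabla f(x)\odot x$ whenever no pre-activation vanishes at $x$.

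(b) If $\rho$ is constant, then $R(x)$ is a multiple of $x$ on every regular instance.

(c) Otherwise, computing the normalized heatmap to a number of bits given in unary is #P-hard under Turing reductions. For some $\delta>0$, approximating its entries within $\delta$ is NP-hard.

Part (c) holds for confined instances with two fixed weight values and the input $x=\mathbf 1$ of fixed dimension. Each hard network computes a positive multiple of $[\langle V_0,\cdot\rangle]^++[\langle V_1,\cdot\rangle]^+$, with $V_0,V_1$ fixed.

The idea is to make distinct rows orthogonal, so that a root switches off its own neuron and only rescales the others. A path that chooses between two neurons then writes one bit into the activations. Redundant neurons preserve these bits. Further neurons, which do not affect $f$, increase the weight of paths whose bits satisfy given constraints. The heatmap then reports the marginal distribution of a random solution.

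### 4.3 Can a better relevance model help?

**Proposition 2 (C2).** Fix the $z^+$-rule or a γ-rule with rational $\gamma>0$, and fix $\eta>0$. Unless P = NP, no polynomial-time algorithm returns, on every confined instance with $R(x)\ne0$, a vector whose cosine similarity with $R(x)$ is at least $\eta$.

The algorithm may inspect all weights. The bound therefore covers composite rules and any relevance model that is fitted and evaluated in deterministic polynomial time. It is sharp for $z^+$ on nonnegative inputs: there $R(x)\ge0$, so a constant heatmap already has similarity at least $0$.

### 4.4 Depth must appear in the exponent

**Proposition 3 (C3).** On regular instances of width $d\ge2$ and depth $n$, the heatmap can be computed with $d^{\,n+O(1)}$ arithmetic operations. For every rule in case (c), unless ETH fails, no algorithm decides whether $R(x)=0$ in time $F(n)\,d^{\,o(n)}$ for any computable $F$. This holds even if $f(x)>0$.

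The instances for this bound are regular but not confined.

### 4.5 Why not require exact expansions?

We now allow root functions beyond weight rules, as Sixt & Landgraf do, and impose their admissibility condition.

**Proposition 4 (C4).** Consider networks of identity layers followed by the output $a_0$, at the input $\mathbf 1$. Let the roots be
$$\tilde a^{(j)}=\big(1-\langle u_{l,j},a\rangle/a_0\big)\,a,$$
where the rational vectors $u_{l,j}$ are part of the instance. Computing the normalized heatmap is #P-hard, and approximating its entries within any constant below $1/2$ is NP-hard. This holds even if every relevance function has constant gradient on each segment from a point to its root. All roots are then admissible and all remainders are zero.

**Remark 3.** The proof of Proposition 3 in Sixt & Landgraf (2022) drops the second derivatives of the relevance for ReLU networks. They are nonzero in our construction, because input-dependent roots make the relevance nonlinear even on a linear network. That step needs an extra hypothesis, for example that the relevance functions are locally affine.

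## 5 Conclusion

Fixing a rule removes the freedom in DTD, and confinement keeps its roots in the linear region. Together, they still do not give a theory that an efficient method can follow in general. Unless P = NP, the only tractable weight rules return gradient×input or a multiple of the input.

These are worst-case results for constructed networks. They leave open whether LRP approximates DTD on trained models, and they do not classify rules of another form, such as the $w^2$-rule. They do show that an approximation guarantee for $z^+$ or γ needs an assumption beyond confinement.

**Broader Impact Statement.** LRP may be useful regardless of its derivation. Our results concern only the claim that it is reliable because it approximates DTD.

## A Proofs

### A.1 Proof of Lemma 1 and Proposition 1(a, b)

We show by downward induction that $R^l(a)=a\odot c^l(a)$ near each visited point, with $c^l$ smooth and given by (3). This is clear for $l=n+1$.

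By regularity, the active set is constant near a visited point, and the roots vary smoothly. Near $\tilde a^{(j)}$, on the side $\langle w_j,y\rangle\ge0$, the layer $f_l$ agrees with a linear map $\Lambda$. There the induction hypothesis gives
$$R^{l+1}_j(f_l(y))=\langle w_j,y\rangle\,c_j^{l+1}(\Lambda y).$$
The first factor vanishes at the root, so the gradient at the root is $c_j^{l+1}(f_l(\tilde a^{(j)}))\,w_j$. Since $w_j\odot(a-\tilde a^{(j)})=t_j\rho(w_j)\odot a$, equation (3) follows. ∎

For (a), every root is $0$, and gradients are limits along the ray through $a$. The activation pattern is constant on an open cone around this ray. By induction, (1) is then the chain rule multiplied by $a$. For (b), equation (3) makes $c^1$ a multiple of $\mathbf 1$. ∎

### A.2 Two weight values suffice

**Lemma 2.** If neither $\sigma$ nor $\rho$ is constant, there are rational $p,q>0$ with $\sigma(p)\ne\sigma(-q)$ and $\rho(p)\ne\rho(-q)$.

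*Proof.* Suppose that any two weights of opposite sign agree in $\sigma$ or in $\rho$. If $\sigma$ vanished at one weight, it would vanish at all weights of the opposite sign, and then everywhere. Hence $w=\rho(w)/\sigma(w)$ for all $w$, and distinct weights cannot agree in both functions.

Fix a negative weight. Among three positive weights, two agree with it in the same function $\chi\in\{\sigma,\rho\}$, with value $c$. These two differ in the other function, so every negative weight must have $\chi=c$. The same argument with two negative weights gives $\chi=c$ on all positive weights. So $\chi$ is constant, a contradiction. ∎

Fix such $p,q$. On $\{p,-q\}$ we can write
$$\sigma(w)=\sigma_0+\sigma_1w,\qquad\rho(w)=\alpha w+\beta,$$
with $\sigma_1,\alpha\neq0$. Since $w^2=(p-q)w+pq$ on this set, $\beta=\sigma_1pq\ne0$. Put $\theta=pq/(p+q)$ and $\lambda=\alpha\theta/\beta$. Constants below may depend on the rule, on $p,q$, and on the number $J$ introduced in A.3.

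**Lemma 3.** Let $b_1,\dots,b_D$ and $Q\ge\max(1,\sum_j|b_j|)$ be integers. In time polynomial in $D$ and $Q$, one can construct $D$ pairwise orthogonal vectors in $\{p,-q\}^M$ such that the entries of vector $j$ have mean $\theta b_j/Q$. The length $M$ depends only on $D$ and $Q$.

*Proof.* Write $p/q=p'/q'$ with positive integers, and let $v=p'+q'$. Choose distinct $g_1,\dots,g_D\in\{0,1\}^\ell$ with $\ell=\lceil\log_2D\rceil$. Define a matrix $H$ with columns indexed by $(y_0,y)\in\mathbb Z_v^{1+\ell}$. Its entry in row $j$ is $p$ if $y_0+\langle g_j,y\rangle\in\{0,\dots,q'-1\}$ modulo $v$, and $-q$ otherwise.

Each row has mean zero. For a uniform column, any two entries are independent, because $g_j-g_k$ has a coordinate $\pm1$. So the rows are orthogonal.

Concatenate $vQ$ copies of $H$. If $b_j\ge0$, overwrite row $j$ with $p$ in $q'b_j$ copies. Otherwise, overwrite it with $-q$ in $p'|b_j|$ copies. Use disjoint sets of copies for different rows. This gives the stated means. Orthogonality is preserved in each copy, since a constant row is orthogonal to rows of mean zero. ∎

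### A.3 Simulating a path model

A *scheme* is a sequence of integer matrices $A_2,\dots,A_n$ of compatible dimensions. The $J\ge2$ columns of $A_2$ are the *units* of level 1, and the rows of $A_l$ are the units of level $l$. Level $n$ has one unit.

Each unit is a *probe* or a *store*, and the units of levels 1 and $n$ are probes. For a parameter $\varepsilon$, put $\varepsilon_j=1$ for probes and $\varepsilon_j=\varepsilon$ for stores. The *size* $S$ is an upper bound on $n$, on the number of units per level, and on the sum of the absolute entries of each matrix.

A *path* chooses one unit $j_l$ on each level. It determines vectors as follows:

- $z^1=\mathbf 1$;
- $a^{l+1}$ is $z^l$ with entry $j_l$ multiplied by $1-\varepsilon_{j_l}$;
- $z^l=[A_la^l]^+$ for $l\ge2$.

So a path erases the probes it chooses and barely changes the stores. A path, or an initial segment of one, is *live* if all its chosen entries $z^l_{j_l}$ are positive. Writing $|a|$ for the sum of the entries of $a$, its weight is
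$$\omega(\varepsilon)=\prod_{l=2}^n\frac{\big(1+\lambda\varepsilon\varepsilon_{j_l}A_l[j_l,j_{l-1}]\big)\,z^l_{j_l}}{|a^l|+\lambda\varepsilon\varepsilon_{j_l}z^l_{j_l}}.\tag{4}$$
Let $Z_b(\varepsilon)$ be the total weight of the live paths with $j_1=b$, and let $\mu_b=Z_b/\sum_{b'}Z_{b'}$.

A scheme is *positive* if its matrices are nonnegative and every row has a positive coefficient on a store or on two probes. For $0\le\varepsilon<1$, each $a^l$ then has at most one zero entry, located at a probe. Hence $A_la^l>0$ along every path.

**Lemma 4.** Fix $J$. There are a constant $C\ge2$ and pairwise orthogonal vectors $V_b\in\{p,-q\}^{d_1}$, one per unit of level 1 and all with the same positive mean, such that the following holds.

Take a scheme of size $S$, an integer $m\ge CS$, and $\varepsilon=1/m$. Suppose that no entry of $A_la^l$ vanishes after any live segment $j_1,\dots,j_{l-1}$. Then, in time polynomial in $S$ and $m$, one can construct a depth-$n$ network with weights in $\{p,-q\}$ that is regular at $x=\mathbf 1$ and satisfies
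$$R(x)=K\sum_bZ_b(\varepsilon)\,h_b,\qquad h_b=\frac{\rho(V_b)}{\langle\rho(V_b),\mathbf 1\rangle},\qquad K>0.\tag{5}$$
All live paths have positive weight. Up to a positive factor, the network function is obtained by applying the maps $[A_l\,\cdot\,]^+$ to $([\langle V_b,\cdot\rangle]^+)_b$. If the scheme is positive, the instance is confined.

*Proof.* **Construction.** Represent unit $j$ by $1/\varepsilon_j$ *groups*. A group consists of $M$ neurons with identical incoming weights, except that the output is a single neuron.

For each group $I$ of a unit $i$ on level $l-1$, apply Lemma 3 with $D=mS$ and $Q=m^2$. Use the integer $m\varepsilon_jA_l[j,i]$ for each group of unit $j$ on level $l$, and pad with zeros. The absolute values sum to at most $mS\le Q$. The resulting vectors are the weights from $I$ to the groups on level $l$, and their means are $\theta\varepsilon\varepsilon_jA_l[j,i]$.

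**One layer.** Let $y\ge0$ be a nonzero layer input that is constant on groups. Its *profile* $a$ records, for each unit, the sum of its group values. If $w$ is the row of a neuron of unit $j$, then
$$\langle w,y\rangle=M\theta\varepsilon\varepsilon_j(A_la)_j,\qquad\langle\rho(w),y\rangle=\beta M\big(|a|+\lambda\varepsilon\varepsilon_j(A_la)_j\big).\tag{6}$$
Thus $f_l(y)$ has profile $M\theta\varepsilon[A_la]^+$, shared equally among the groups of each unit. This gives the claim about the network function.

We have $|(A_la)_j|\le S|a|$. For large $C$, the second expression in (6) is therefore nonzero, the factors in (4) are positive, and the step $t$ in (2) satisfies $1-t\sigma_0>0$.

Let $\tilde y$ be the root of an active neuron with row $w$, and let $w'$ be the row of a different group. The two rows are orthogonal on each input group, so $\langle w'\odot w,y\rangle=0$. Consequently,
$$\langle w',\tilde y\rangle=\langle w',y\rangle-t\,\langle w',(\sigma_0\mathbf 1+\sigma_1w)\odot y\rangle=(1-t\sigma_0)\langle w',y\rangle.\tag{7}$$
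The root sets its own group to zero and multiplies all other pre-activations by one positive factor. Up to scale, the new profile is $z=[A_la]^+$ with entry $j$ multiplied by $1-\varepsilon_j$, as in the path model.

**Path weights.** Let $c_I(y)$ be the sum of the entries of $c^l(y)$ over a group $I$ of unit $i$. Summing (3) over $I$ and using (6) gives
$$c_I(y)=M\theta\varepsilon\sum_{j:\,z_j>0}\ \sum_{I'\text{ group of }j}\varepsilon_j\,\frac{(1+\lambda\varepsilon\varepsilon_jA_l[j,i])\,z_j}{|a|+\lambda\varepsilon\varepsilon_jz_j}\;c_{I'}\big(f_l(\tilde y^{(I')})\big).$$
By downward induction, $c_I(y)$ depends only on $i$ and on the profile of $y$ up to positive scale. The inner sum therefore has $1/\varepsilon_j$ equal terms. Unrolling the recursion gives the weights (4), times the common factor $(M\theta\varepsilon)^{n-1}$.

**First layer.** Obtain the $V_b$ from Lemma 3 with $D=J$, all integers equal to 1, and a large constant $Q$. Use $V_b$ as the row of the $M$ neurons of unit $b$. At $x=\mathbf 1$, all pre-activations equal $d_1\theta/Q>0$, and $t=\theta/(\beta Q+\alpha\theta)$ is small. Equation (7) applies again, so the root of unit $b$ produces the profile $a^2$ up to scale. Now (3) gives (5).

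Regularity follows from (6), (7) and the hypothesis. For a positive scheme, the forward pass from $x$ or from any visited point has only positive pre-activations. Together with (7), this gives confinement. ∎

**Lemma 5.** There is a constant $C'$ such that, for every positive scheme of size $S$, each $\mu_b$ extends analytically to the closed complex disc $|\varepsilon|\le1/(C'S^2)$. On this disc, $|\mu_b(\varepsilon)-\mu_b(0)|\le C'S^2|\varepsilon|$.

*Proof.* All paths are live. Along a fixed path, $z^l_{j_l}$ and $|a^l|$ are polynomials in $1-\varepsilon$ of degree at most $S$. They have nonnegative coefficients and are positive at $\varepsilon=0$. For $|\varepsilon|\le1/S$, each therefore equals its value at $0$ times $1+O(S|\varepsilon|)$.

Moreover, $z^l_{j_l}\le S|a^l|$ at $\varepsilon=0$, and the matrix entries are at most $S$. If $S^2|\varepsilon|$ is sufficiently small, it follows that
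$$\omega(\varepsilon)=\omega(0)\big(1+O(S^2|\varepsilon|)\big)$$
uniformly over paths. Since every $\omega(0)$ is positive, the same estimate holds for each $Z_b$ and for their sum. In particular, the sum has no zero on the disc. ∎

### A.4 Encoding constraints

A *system* has Boolean variables $s_1,\dots,s_k$ and constraints of two kinds: a given literal is true, or three given literals are not all equal (NAE).

Let $\psi$ be a formula with $N$ satisfying assignments, and let $r\ge0$. We construct a system $\Phi(\psi,r)$ with exactly one solution having $s_1=0$ and exactly $2^rN$ having $s_1=1$.

Take a NAND circuit on inputs $(s_1,u,u')$, where $u'\in\{0,1\}^r$. It accepts if all bits are zero, or if $s_1=1$ and $\psi(u)$ holds. Introduce a variable for each gate and a variable $o$ forced to $0$. Then $c=\mathrm{NAND}(a,b)$ is equivalent to the conjunction of $\mathrm{NAE}(a,b,c)$, $\mathrm{NAE}(a,o,c)$ and $\mathrm{NAE}(b,o,c)$. Finally, force the output to be true. A uniform solution satisfies
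$$\Pr[s_1=1]=\frac{2^rN}{1+2^rN}.\tag{8}$$

**Lemma 6.** Fix $\kappa\ge1$, let $J=2^\kappa$, and index level 1 by $b\in\{0,1\}^\kappa$. Let $\Phi$ be a satisfiable system with $k\ge\kappa$ variables, and let $0<\zeta<1$. In time polynomial in $|\Phi|$ and $\log(1/\zeta)$, one can construct a positive scheme with
$$\big|\mu_b(0)-\Pr[(s_1,\dots,s_\kappa)=b]\big|\le\zeta\quad\text{for all }b,$$
where $s$ is a uniform solution. The product $A_n\cdots A_2$ is a positive multiple of $(1,\dots,1)$.

*Proof.* At $\varepsilon=0$, we regroup (4) as
$$\omega(0)=\frac{z^n}{|a^2|}\prod_{l=2}^{n-1}\frac{z^l_{j_l}}{|a^{l+1}|}.$$
On a level with values $z$, choosing a probe $j$ contributes $z_j/(|z|-z_j)$. Choosing a store $j$ contributes $z_j/|z|$ and changes no value. After summing over its choices, a level of stores contributes $1$.

Let $\nu=J/2$. We keep a reference store $e$ and represent $s_i$ by two stores,
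$$y_i=(\nu+s_i)e,\qquad\bar y_i=(\nu+1-s_i)e.$$
Stores are copied to the next level unless stated otherwise. The output is $e$. Its value will not depend on the path, so neither does the factor $z^n/|a^2|$.

**The first variables.** Write $u_b$ for the probes on level 1. On level 2, set $e=\sum_bu_b$ and, for $i\le\kappa$,
$$y_i=\sum_bu_b+(J-1)\sum_{b:\,b_i=0}u_b,\qquad\bar y_i=\sum_bu_b+(J-1)\sum_{b:\,b_i=1}u_b.$$
A path starting at $b$ has $e=J-1$ and represents $s_i=b_i$.

**The remaining variables.** Let $B$ be a power of two, chosen below. For each $i>\kappa$, append levels that do the following.

1. Add a store equal to $e$, and double it $\log_2B$ times.
2. Replace it by two probes $u_0,u_1$, both of value $Be$.
3. Replace the probes by the stores $y_i=(\nu+1)u_0+\nu u_1$ and $\bar y_i=\nu u_0+(\nu+1)u_1$.
4. Double all other stores $\log_2B$ times.

Choosing $u_0$ in step 2 sets $s_i=0$, and choosing $u_1$ sets $s_i=1$. Choosing a store there is a *failure* and gives $y_i=\bar y_i=(2\nu+1)e$.

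Let $Xe$ be the total value of the stores in step 2. Then $X\le7\nu k$. Each probe contributes $B/(B+X)$, and all stores together contribute $X/(2B+X)$. Without failures, $X$ does not depend on the bits chosen so far. So all assignments receive the same factor, which is at least $2^{-k}$ if $B\ge7\nu k$.

**Tests.** After these levels, the stores have total value $Xe$ with $X\ge X_0:=1+k(2\nu+1)$. Equality holds if no failure occurred.

A *test* on a list of at most three literals is a level with one additional probe, which the next level ignores. Its value $P$ is $X_0$ times the sum of the stores of those literals. Summed over its choices, this level contributes
$$\frac{P}{Xe}+\frac{Xe}{P+Xe}=\varphi\Big(\frac P{Xe}\Big),\qquad\varphi(\xi)=\xi+\frac1{1+\xi}.$$
The argument is at most $3(2\nu+1)$, so this factor always lies in $[1,10\nu]$.

Suppose that no failure occurred. For a constraint on one literal, we test that literal. The factor is $\varphi(\nu+1)$ if it is true, and the smaller value $\varphi(\nu)$ otherwise.

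For an NAE constraint, we test the triple and then the negated triple. If $\chi$ of the three literals are true, the factor is $\varphi(3\nu+\chi)\,\varphi(3\nu+3-\chi)$. On $[3,\infty)$ we have
$$\varphi\varphi''\le1/8<(15/16)^2\le(\varphi')^2,$$
so $\log\varphi$ is strictly concave. The factor is therefore equal for $\chi=1,2$ and strictly smaller for $\chi=0,3$.

Thus all solutions receive the same weight, and violating a constraint multiplies the weight by at most a constant $\vartheta<1$.

**Parameters.** Repeat the tests of each constraint $T$ times, where $2^k\vartheta^T\le\zeta/2$. Let $E$ be the total number of tests, and choose $B\ge7\nu k\,6^k(10\nu)^E/\zeta$. Both $T$ and $\log B$ can be taken polynomial.

Omitting the common factor $z^n/|a^2|$, a solution has weight at least $2^{-k}$. There are at most $3^k$ outcomes with a failure, each of weight at most $7\nu k(10\nu)^E/(2B)$. Measured in units of the weight of one solution, these outcomes contribute at most $\zeta/2$ in total. So do the violating assignments.

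Hence $Z_b(0)$ is proportional to $N_b+\Delta_b$, where $N_b$ counts the solutions beginning with $b$, $\Delta_b\ge0$, and $\sum_b\Delta_b\le\zeta$. Since $\sum_bN_b\ge1$, the estimate follows. The output depends only on $\sum_bu_b$, which gives the last claim. ∎

### A.5 Proof of Proposition 1(c)

Apply Lemmas 6 and 4 to $\Phi(\psi,r)$ with $\kappa=1$. The instance has all the properties stated in the proposition, and its normalized heatmap is
$$h_0+\mu_1(1/m)\,(h_1-h_0).$$
The fixed vectors $h_0,h_1$ differ, since their denominators agree and $\rho(V_1)-\rho(V_0)=\alpha(V_1-V_0)\ne0$. One entry of the heatmap therefore determines $\mu_1(1/m)$.

**Approximation.** Take $r=3$, $\zeta=1/40$, and $m\ge\max(CS,40C'S^2)$. By (8) and Lemma 5, $\mu_1(1/m)\le1/20$ if $\psi$ is unsatisfiable, and $\mu_1(1/m)\ge8/9-1/20$ otherwise. An error of $\delta=\|h_1-h_0\|_\infty/3$ still separates the two cases.

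**Counting.** Let $\psi$ have $v$ variables, and take $r=0$ and $\zeta=4^{-v-3}$. The possible values of $N/(1+N)$ are at least $4^{-v-1}$ apart. It suffices to find $\mu_1(0)$ within $\zeta$.

Choose an integer $m_0\ge\max(CS,4C'S^2)$ of polynomial size. Let $P$ be the polynomial of degree below $L$ that interpolates $\mu_1$ at the points $\xi_i=1/(im_0)$ for $i=1,\dots,L$. On the boundary of the disc in Lemma 5, we have $|\mu_1(z)|\le2$ and $|\xi_i/(z-\xi_i)|\le1/3$. Hermite's remainder formula gives
$$|\mu_1(0)-P(0)|=\frac1{2\pi}\left|\oint\frac{\mu_1(z)}{z}\prod_{i=1}^L\frac{-\xi_i}{z-\xi_i}\,dz\right|\le2\cdot3^{-L}.$$
The Lagrange coefficients at $0$ are $\prod_{i'\ne i}i/(i-i')$, and their absolute values sum to at most $L^L$. Knowing each $\mu_1(\xi_i)$ within $(3L)^{-L}$ therefore gives $\mu_1(0)$ within $3^{1-L}$.

With $L=O(v)$, we recover $N$ from polynomially many bits of the heatmaps of $L$ networks of polynomial size. ∎

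### A.6 Proof of Proposition 2

We use the following theorem of Beigel et al. (1995), Ogihara (1995) and Agrawal & Arvind (1996).

> Fix $\kappa$. Suppose that a polynomial-time algorithm maps every $\kappa$-tuple of formulas to a vector in $\{0,1\}^\kappa$ that differs from the tuple's satisfiability vector. Then P = NP.

Assume $\eta\le1$. Choose $J=2^\kappa\ge16/\eta^2$, $q=1$, and an integer $p\ge64/\eta^2$. For both kinds of rule, these weights satisfy the conclusion of Lemma 2, and $\alpha,\beta>0$. The ratio $\beta/\alpha$ equals $1$ for $z^+$ and $\gamma p/((1+\gamma)p+1)\le1$ for the γ-rule.

Given formulas $\psi_1,\dots,\psi_\kappa$ with satisfiability vector $b^*$, combine the systems $\Phi(\psi_i,r)$ on disjoint variables. List their $\kappa$ first variables first. By (8), these variables equal $b^*$ with probability at least $1-\kappa2^{-r}$. With suitable constants $r,\zeta$ and polynomial $m$, Lemmas 4–6 give a confined instance with $\mu_{b^*}\ge1-\eta/16$.

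The $V_b$ have a common norm $\|V\|$. Since $w^2=(p-1)w+p$ and their mean is positive, $\|V\|^2\ge d_1p$. By (5), $R(x)$ is a positive multiple of
$$U=\frac1{\|V\|}\Big(\sum_b\mu_bV_b+\frac\beta\alpha\mathbf 1\Big),$$
and
$$\Big\|U-\frac{V_{b^*}}{\|V\|}\Big\|\le2(1-\mu_{b^*})+p^{-1/2}\le\frac\eta4.$$

Let $g$ be the algorithm's output, scaled to unit length. We return a $b$ that minimizes $|\langle g,V_b\rangle|$. By orthogonality, this minimum is at most $\|V\|/\sqrt J\le\eta\|V\|/4$. If $b=b^*$, the cosine similarity of $g$ and $U$ would be at most
$$\frac{\eta/4+\eta/4}{1-\eta/4}<\eta.$$
So $b\neq b^*$, and the theorem applies. ∎

### A.7 Proof of Proposition 3

Evaluating (3) directly gives the upper bound. For the lower bound, we use the following result: unless ETH fails, one cannot decide in time $F(k)N^{o(k)}$ whether an $N$-vertex graph has a dominating set of size at most $k$ (Chen et al., 2006).

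Assume $1\le k\le N$, and let $d_v$ be the size of the closed neighborhood of vertex $v$. We build a scheme with two probes $u_0,u_1$ on level 1. Units are stores unless stated otherwise, and $e,o$ are copied forward once defined.

- Level 2 has $e=u_0+u_1$, $o_0=[u_0-2u_1]^+$ and $o_1=[u_1-2u_0]^+$.
- Level 3 has $o=o_0+o_1$ and a counter $c_v=e$ for each vertex.
- Each of the levels $3,\dots,k+2$ has one probe of value $e$ for each vertex.
- On each of the levels $4,\dots,k+3$, the counter $c_v$ is its previous value plus the preceding level's probes in the closed neighborhood of $v$.
- Level $k+4$ has $g_v=[2c_v-(2kd_v+1)e]^+$.
- The output is $[\,e-2\sum_vg_v+2N(e-o)\,]^+$.

At $\varepsilon=0$, every path has $e=o=1$. If $t_v$ of its chosen probes dominate $v$, the pre-activation of $g_v$ is $1-2t_v$. The output pre-activation is $1$ minus twice the number of undominated vertices. So all pre-activations are nonzero integers, and a live path exists exactly when a dominating set of size at most $k$ exists.

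For $\varepsilon=1/m$, the values up to level $k+3$ change by factors in $[(1-\varepsilon)^{k+3},1]$. These values and the coefficients of the last two levels are $O(N^2)$. Every pre-activation thus moves by at most $N^{O(1)}\varepsilon$, and some $m=N^{O(1)}$ preserves all signs.

Lemma 4 gives a regular instance of depth $k+5$ and width $N^{O(1)}$, with an exponent independent of $k$. The entries of $R(x)$ sum to $K(Z_0+Z_1)$, and live paths have positive weight. By (5), $R(x)\ne0$ exactly when a live path exists.

In the ordinary forward pass of the scheme, $e=2$, $o=0$ and $g_v=2$. The output is $2$, so $f(x)>0$. ∎

### A.8 Proof of Proposition 4

Let $\Phi=\Phi(\psi,r)$ have $k\ge2$ variables. Use the coordinates $a=(a_0,y_1,\bar y_1,\dots,y_k,\bar y_k)$ and the open cone
$$\Omega=\{a>0:\ y_i+\bar y_i<4a_0\text{ for all }i\},$$
which contains $\mathbf 1$. Each root will be $(1-\tau_j(a))a$, where $\tau_j$ is a linear form divided by $a_0$ and has values in $(0,1)$ on $\Omega$. All roots then stay in $\Omega$.

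By induction, each $R^l$ is smooth and homogeneous of degree one on $\Omega$. Its Jacobian is therefore constant along rays, which gives admissibility and zero remainders. For an identity layer, (1) becomes
$$R^l(a)=a\odot\sum_j\tau_j(a)\,\nabla R_j^{l+1}(a).\tag{9}$$
We choose the roots from the output downward.

**Generating all assignments.** In the output layer, take $\tau=1/2$, so the total relevance is $a_0/2$. If all $\tau_j$ in an identity layer equal one function $\tau$, then (9) and Euler's identity show that the total relevance is multiplied by $\tau$.

Use $k$ such layers with $\tau=(y_i+\bar y_i)/(4a_0)$ for $i=1,\dots,k$, followed by one with $\tau=1/2$. The relevance is now $a\odot\nabla H$, where $H$ is a positive multiple of
$$a_0^{1-k}\prod_{i=1}^k(y_i+\bar y_i)=\sum_{s\in\{0,1\}^k}a^{g(s)}.$$
The exponent vector $g(s)$ has entry $1-k$ at $a_0$, entry $s_i$ at $y_i$, and entry $1-s_i$ at $\bar y_i$.

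**Removing violating assignments.** By (9), a layer with constant $\tau_j$ replaces $H$ by $\sum_j\tau_ja_j\partial_jH$. This multiplies the monomial $a^{g(s)}$ by $\langle\tau,g(s)\rangle$.

Given a list of at most three literals, let $n_j$ be the multiplicity of literal $j$ in the list. Set
$$\tau_0=\frac k{k+3},\qquad\tau_j=\frac{k-1+n_j}{k+3}\quad(j\neq0).$$
These numbers lie in $(0,1)$. If $s$ makes $\chi$ literals of the list true, then $\langle\tau,g(s)\rangle=\chi/(k+3)$.

One such layer enforces a constraint on one literal. For an NAE constraint, use one layer for the triple and one for the negated triple. Their combined factor is proportional to $\chi(3-\chi)$, which is $2$ if the constraint holds and $0$ otherwise.

After all constraints, $H$ is a positive multiple of the sum of $a^{g(s)}$ over the solutions. So $R(\mathbf 1)$ is a positive multiple of the sum of their vectors $g(s)$. The entries of each $g(s)$ sum to $1$, and by (8) the normalized relevance of $y_1$ is exactly $2^rN/(1+2^rN)$.

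Taking $r=0$ proves #P-hardness. Taking a large constant $r$ proves that approximation within any fixed error below $1/2$ is NP-hard. ∎
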